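# LEARNING EXPONENTIALLY LARGE RETRACEABLE POMDP ENVIRONMENTS WITHOUT ACTION–OBSERVATION LOOPS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

A hierarchical description of size $m$ can specify a deterministic partially observable Markov decision process (POMDP) with exponentially many states. We prove that such an environment can be learned in time polynomial in $m$ and the prediction horizon, provided that it has no action-observation loops and the agent can undo its moves. The agent is told nothing about the hierarchy, and it has no reset, marker, or position sensor. It uses only its own experiments and action sequences on which its current model errs. The result is a hierarchical model, and there is no restriction on the number of layers or on the numbers of entrances and exits of a module. The main obstacle is that short experiments cannot tell whether two routes end in the same place. We construct a substitute test that can be refuted only logarithmically many times in the number of states, and we use the absence of loops to bound the harm done by its undetected errors.

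**Keywords:** partially observable Markov decision processes, hierarchical models, exact learning, action-observation loops.

## 1. Introduction

Large environments are often assembled from repeated parts. Floors consist of similar rooms, buildings of similar floors, and so on. A hierarchical model describes each kind of part once, so it can be exponentially smaller than a flat model. The hope behind hierarchical learning is that the cost of learning can be reduced by as much.

Theocharous *et al.* (2004) learned hierarchical POMDPs when the topology was supplied in advance. Itoh *et al.* (2015) addressed unknown topology. They studied deterministic environments without *action-observation loops* (*ao-loops*) and proved that fixed lower layers can be completed to a perfect predictor by a layer that ignores mutually predictable transitions. Their theorem guarantees that this layer exists. It does not guarantee that the layer is small or can be found efficiently, and their experiments use local search. This leaves the question that motivates the approach: can an unknown hierarchical environment be learned at a cost polynomial in the size of its *hierarchy*?

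We answer this question affirmatively for environments without ao-loops in which moves can be undone. Suppose that the hierarchy has size $m$ and that the agent must predict the observations along adversarially chosen action sequences of length at most $\ell$. Our agent, which experiments after each error, errs on only $\mathrm{poly}(m,\ell)$ sequences. Its total numbers of actions and computation steps obey a bound of the same form. In the terminology of Angluin (1987), the class is exactly learnable in randomized polynomial time from membership and equivalence queries.

The model explains an unfamiliar region by pointing to a familiar copy of it. To notice when that region is left, the agent needs to recognize places, and exact recognition is impossible (Example 3). Two arguments overcome this. First, we build a test for the starting place in such a way that each refutation essentially doubles the number of states known to exist. Second, we show that an undetected error of the test produces a long periodic path, because there are no ao-loops. The existence of this path forces the affected copies into polynomially many classes.

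The result has limits. It concerns deterministic environments, and it requires a known way of undoing a move. The algorithm revises its whole model instead of fixing one layer at a time. Its polynomial has a very high degree, so we claim tractability and not practical efficiency.

Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Section 4 describes the algorithm. Section 5 gives examples and shows that both experiments and counterexamples are needed. Section 6 lists what remains open. The longer proofs are in the Appendix.

## 2. Related work

Flat automata can be learned from experiments and counterexamples (Angluin, 1987; Shahbaz and Groz, 2009), even without a reset (Rivest and Schapire, 1993). Unlabeled graphs can be mapped with a marker (Dudek *et al.*, 1991; Bender *et al.*, 2002). These methods enumerate the states and therefore take exponential time on our class. Rivest and Schapire (1994) avoid enumeration by a different compact representation, based on equivalence of tests.

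Hierarchical state machines (Alur and Yannakakis, 2001) are pushdown machines with bounded stacks. Efficient learners for such structures commonly receive structural information: parse trees (Sakakibara, 1990), the identity of calls and returns (Isberner, 2015), or the stack contents (Michaliszyn and Otop, 2022). Jia and Tan (2024) infer calls and returns under assumptions on the tokens that mark them. Without structural information, polynomial algorithms are known for subclasses such as simple deterministic languages, whose modules have a single exit (Ishizaka, 1990), structurally reversible grammars (Burago, 1994), and one-counter automata with minimal counterexamples (Mathew *et al.*, 2025). We know of no published polynomial algorithm that covers our class, in which module boundaries are invisible and modules have arbitrarily many entrances and exits.

Several earlier ideas enter our proof. Identifying two routes that share an accepted continuation is the principle of zero-reversible inference (Angluin, 1982). Our doubling argument is a sampled analog of the cube construction of Babai and Szemerédi (1984). The fact that pushdown graphs consist of repeated regions with small boundaries goes back to Muller and Schupp (1985). Finally, repeating a trace to obtain distinct states is the argument of Lemma A2 of Itoh *et al.* (2015). They repeat it as many times as there are states, whereas we can afford only polynomially many repetitions.

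## 3. Problem setup

We write $\varepsilon$ for the empty word. A *factor* of a word is a contiguous subword, possibly empty.

### 3.1. Environment

Let $A$ and $O$ be finite sets of actions and observations.

**Definition 1.** (*Rule system*) A *rule system* consists of a nonempty initial word $s_0$ and finitely many rules $u\xrightarrow{a/o}v$, where $u,v$ are nonempty words, $a\in A$, and $o\in O$. Under action $a$, this rule changes any word $u\beta$ into $v\beta$ and emits $o$. The set $S$ of *states* consists of the words reachable from $s_0$. Exactly one rule must apply to each state and action. The *size* is
$$m=|s_0|+\sum_{\text{rules}}(|u|+|v|),$$
and $\Gamma$ denotes the set of symbols that occur.

A word lists the states of the layers, lowest first. For example, in the layered models of Itoh *et al.* (2015), a transition that involves layers $1,\dots,l$ is a rule that rewrites the first $l$ beliefs. The size is then at most a constant times the number of layers times the total size of their tables.

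**Definition 2.** (*Traces and ao-loops*) A *trace* is a word over $A\times O$. We write $s\to_q s'$ if the actions of the trace $q$ lead from $s$ to $s'$ and produce its observations. In this case $q$ is *valid* from $s$. Following Itoh *et al.* (2015), a *1st-order ao-loop* is a path $s\to_q s'\to_q s'$ with $s\ne s'$. For $j\ge2$, a *$j$-th-order ao-loop* is a cycle $s_1\to_q\cdots\to_q s_j\to_q s_1$ through $j$ distinct states.

**Definition 3.** (*Retraceable*) An environment is *retraceable* if there is a map $\iota:A\times O\to A\cup\{\varepsilon\}$ such that, whenever $s\to_{(a,o)}s'$, executing $\iota(a,o)$ leads from $s'$ to $s$.

In a maze, $\iota$ gives the opposite move, or $\varepsilon$ if the move was blocked.

We call an environment *admissible* if it is given by a rule system, has finitely many states, is retraceable, and has no ao-loops. Note that the words of this rule system are the states of the environment themselves.

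### 3.2. Goal of learning

A *model* is any rule system over $A$ and $O$. A *counterexample* to a model is an action word on which the model and the environment, started in their initial states, produce different observations. A model with no counterexample is *perfect*.

### 3.3. Agent

The agent knows $A$ and $\iota$, and it starts in $s_0$. In an *experiment*, it executes an action word, records the observations, and undoes its moves. It may also announce a model and receive a counterexample. Counterexamples may be chosen by an adversary who sees the entire past. The interaction ends when no counterexample is supplied.

**Theorem 1.** *There is a randomized agent with the following property. Let the environment be admissible and of size $m$. Suppose that the agent is given an integer $k\ge m$ and $\delta\in(0,1)$, and that all counterexamples have length at most $k$. With probability at least $1-\delta$, the number of counterexamples, the number of actions, the computation time, and the sizes of all announced models are bounded by a fixed polynomial in $k$ and $\log(1/\delta)$.*

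In particular, if a counterexample of length at most $k$ is supplied whenever one exists, the agent reaches a model that is correct on all action words of that length.

**Corollary 1.** *Suppose that a counterexample, of any length, is supplied whenever one exists. There is an agent that does not know $m$ and halts with a perfect model of any admissible environment. With probability at least $1-\delta$, its running time is at every moment polynomial in $m$, $\log(1/\delta)$, and the length of the longest counterexample so far.*

Both statements are proved in Section 4.5.

## 4. Learning algorithm

### 4.1. Overview

The algorithm has three nested levels. An *epoch* uses a fixed test for recognizing places and ends when that test is refuted. Within an epoch, a *round* uses a fixed collection of regions that may be copied. Within a round, a *pass* uses a fixed set of explicitly represented places and tries to explain all other places as copies. Algorithm 1 gives the outline, and its terms are defined below.

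**Algorithm 1.** Learning a hierarchical model.

> **Step 1.** Set $Z:=\{\varepsilon\}$.
>
> **Step 2.** (New epoch) Empty the log. Set $R:=F:=\{\varepsilon\}$.
>
> **Step 3.** (New round) Set $C:=\{[rf]: r\in R,\ f\text{ a factor of a word in }F\}$ and $T:=C$.
>
> **Step 4.** Run $2P$ passes, with $P$ as in Eqn. (2). Whenever a pass ends in a failure $(\alpha,X)$, add to $T$ the classes of all prefixes of the words $\alpha x$, $x\in X$.
>
> **Step 5.** Select one of these $2P$ failures $(\alpha,X)$ uniformly at random. Add all prefixes of $\alpha$ to $R$ and all words $\alpha x$, $x\in X$, to $F$. Go to Step 3.
>
> **Interrupt.** Whenever a collision is found, redraw $Z$ and go to Step 2.

### 4.2. Recognizing places

A *route* $u$ is an action word executed from $s_0$. We write $\mathrm{st}(u)$ for its final state and $\mathrm{tr}(u)$ for its trace. Its *return trace* $\bar u$ is the trace observed while undoing it. Thus $\mathrm{st}(u)\to_{\bar u}s_0$ and $|\bar u|\le|u|$.

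In each epoch, $Z$ is a finite set of traces valid from $s_0$, with $\varepsilon\in Z$. A state *satisfies* a trace $\sigma$ if $\sigma z$ is valid from it for all $z\in Z$. Informally, $\sigma$ leads from that state to a place that looks like the start. A route satisfies $\sigma$ if its final state does, which takes $|Z|$ experiments to check. Every route $u$ satisfies $\bar u$.

Every route that Steps 3–5 use, including those in Section 4.3, is entered in a *log* together with its prefixes. Experiments made only to check satisfaction are not logged. All logged routes will have length at most $2k+1$. Put
$$n=(k+1)^4 .$$

**Definition 4.** (*Probe*) A *piece* is a factor of $\mathrm{tr}(u)$ or of $\bar u$ for a logged route $u$. A *block* is a factor of $(\pi\pi')^n$ for two pieces $\pi,\pi'$. A *probe* is a concatenation of at most three blocks.

Every piece is a block, and every suffix of a probe is a probe.

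**Definition 5.** (*Collision*) Two logged routes are *equivalent*, written $u\approx v$, if they satisfy the same probes. A *collision* is a pair of inequivalent logged routes that satisfy a common probe.

After each addition to the log, the agent checks all logged routes against all probes. Hence the log is free of collisions whenever the agent uses $\approx$. We write $[u]$ for the class of $u$.

**Lemma 1.** *In a log without collisions, the following hold.*

*(a) $u\approx v$ if and only if $v$ satisfies $\bar u$. In particular, the relation between two routes does not change as the log grows.*

*(b) If $u\approx v$ and $ua,va$ are logged, then $ua$ and $va$ have the same last observation, and $ua\approx va$.*

*Proof.* Part (a) holds because $u$ satisfies the probe $\bar u$. For (b), let $o$ be the last observation of $ua$. The route $u$ satisfies the probe $(a,o)\overline{ua}$, so $v$ does too. Now apply (a). ■

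Routes with the same final state are equivalent, but the converse may fail.

We next explain how $Z$ is redrawn. From the $i$-th collision, the agent keeps the traces $u_i^0,u_i^1$ of the two routes and a probe $\sigma_i$ that both satisfy. It also keeps a trace $\tau_i$ that is valid after $u_i^1$ but not after $u_i^0$. With the two routes suitably ordered, $\tau_i$ can be taken to be a probe followed by an element of the current $Z$. Put $g_i^\xi=u_i^\xi\sigma_i$ for $\xi\in\{0,1\}$.

After $j$ collisions, a bit string $\xi=(\xi_j,\dots,\xi_1)$ defines the traces
$$g_j^{\xi_j}\cdots g_1^{\xi_1},\qquad g_j^{\xi_j}\cdots g_{i+1}^{\xi_{i+1}}\,u_i^{\xi_i}\tau_i\quad(1\le i\le j).\tag{1}$$
Let $J=k^2+2$. The agent draws $M=\lceil 2J(k^2+\ln(2J/\delta))\rceil$ independent uniform strings and executes the actions of their traces (1) from $s_0$. The new $Z$ consists of $\varepsilon$ and the traces actually observed.

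**Theorem 2.** *With probability at least $1-\delta/2$, fewer than $J$ collisions occur. In the first $J$ epochs, the total length of the traces in $Z$ is polynomial in $k$ and $\log(1/\delta)$.*

*Proof.* Given in Appendix A2. ■

Both branches of a new collision end in places that resemble $s_0$ on the sampled strings. Most earlier branchings can therefore be repeated after either branch, and the resulting end states are all different.

### 4.3. Building and repairing a model

During a pass, $R$ is a prefix-closed set of routes of length at most $k$, called *roots*. The sets $C\subseteq T$ consist of classes, and $C$ contains the class of every root. Each $t\in T$ has an *address* $\mathrm{ad}(t)\in t$. Initially this is a route by which $t$ was added, so its length is at most $2k$.

**Definition 6.** (*Candidate*) Let $[\alpha]\notin T$. A *candidate* for $\alpha$ is a route $ry$, where $\alpha=uy$, $u\notin R$, $r\in R$, and $|r|\le|u|$.

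A candidate is a guess that the region entered by $u$ is a copy of the region entered by $r$. The empty route is always a candidate. We write $\mathrm{src}(\alpha)$ for the first candidate, in a fixed order, that has not been discarded in this pass. With it, the agent keeps an *exit table* $\mathrm{ex}_\alpha$, a partial map from $C$ to $T$ that is initially empty.

The symbols of the model are the classes in $T$, *frame symbols* $\langle\alpha\rangle$, and $\bot$. Define
$$\mathrm{load}(\alpha)=\begin{cases}[\alpha]&\text{if }[\alpha]\in T,\\ \mathrm{load}(\mathrm{src}(\alpha))\,\langle\alpha\rangle&\text{otherwise.}\end{cases}$$
This recursion ends, because passing to a candidate shortens the part of a route that follows its longest prefix in $R$.

The initial word of the model is $[\varepsilon]\bot$. Let $t\in T$ and $a\in A$, and let $o$ be the last observation of the route $\mathrm{ad}(t)a$. Let $Y$ be $\bot$ or a frame symbol occurring in some $\mathrm{load}(\mathrm{ad}(t')a')$. If $Y=\langle\alpha\rangle$ and $\mathrm{ex}_\alpha$ is defined at $[\mathrm{ad}(t)a]$, the model has the rule
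$$tY\xrightarrow{a/o}\mathrm{ex}_\alpha([\mathrm{ad}(t)a]).$$
Otherwise it has the rule
$$tY\xrightarrow{a/o}\mathrm{load}(\mathrm{ad}(t)a)\,Y.$$

**Definition 7.** (*Refutation*) Let $\beta=\mathrm{src}(\alpha)$. An action word $x$ *closes* if $[\alpha x]\in T$ and $[\beta x]\in C$. It is *open* if $|\alpha x|\le k$ and no proper prefix of $x$ closes. A *refutation* of $\beta$ is one of the following:

- (D1) a nonempty open $x$ such that $\alpha x$ and $\beta x$ have different last observations;
- (D2) an open $x$ with $[\alpha x]\in C$;
- (D3) two open words $x_1,x_2$ with $\beta x_1\approx\beta x_2$ and $\alpha x_1\not\approx\alpha x_2$.

A refuted candidate is discarded, and its exit table is emptied. If all candidates for some $\alpha$ have been discarded, the pass ends in the *failure* $(\alpha,X)$, where $X$ is the set of words used in their refutations. Until then, the agent announces its model, applies Algorithm 2 to the counterexample, and rebuilds the model.

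**Algorithm 2.** Repair after a counterexample $w$.

> For $i=0,\dots,|w|-1$, let $t\langle\alpha_\nu\rangle\cdots\langle\alpha_1\rangle\bot$ be the state of the model after $i$ actions, and let $a$ be the next action. Let $x_j$ consist of the actions read after the step that created this occurrence of $\langle\alpha_j\rangle$. Let $p_0$ be the prefix of $w$ of length $i$, and put $p_j=\mathrm{src}(\alpha_j)x_j$. Log all routes $p_ja$ and $\alpha_jx_ja$. Stop as soon as one of the following repairs applies.
>
> **Step 1.** If $|\mathrm{ad}(t)|>i$, set $\mathrm{ad}(t):=p_\nu$.
>
> **Step 2.** If some $x_ja$ refutes $\mathrm{src}(\alpha_j)$ by (D1) or (D2), discard that candidate.
>
> **Step 3.** If $\nu\ge1$, put $c=[p_\nu a]$ and $t'=[\alpha_\nu x_\nu a]$.
>
> **(3a)** If $\mathrm{ex}_{\alpha_\nu}(c)$ is undefined and $x_\nu a$ closes, set $\mathrm{ex}_{\alpha_\nu}(c):=t'$ and store $x_\nu a$ with this entry.
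>
> **(3b)** If $\mathrm{ex}_{\alpha_\nu}(c)$ is defined and differs from $t'$, discard $\mathrm{src}(\alpha_\nu)$. The stored word and $x_\nu a$ refute it by (D3).

**Theorem 3.** *Every counterexample causes a repair or a collision. The number of repairs in a pass is polynomial in $k$, $|R|$, and $|T|$. A failure $(\alpha,X)$ has $1\le|X|\le2k|R|$ and $|\alpha x|\le k$ for all $x\in X$.*

*Proof.* Given in Appendix A3. ■

### 4.4. Choosing which failures to keep

Let $L$ be the length of the longest trace in $Z$, and put
$$W=k|Z|(3kn+L),\qquad P=k^3|C|W,\qquad Q=k^2(kW^2+2).\tag{2}$$
The numbers $W$ and $Q$ are fixed throughout an epoch.

**Theorem 4.** *For any $\delta'\in(0,1)$ and any history preceding an epoch, the probability that the epoch completes $\lceil4Q+8\ln(1/\delta')\rceil$ rounds is at most $\delta'$.*

*Proof.* Given in Appendix A4. ■

A failure may occur merely because a boundary place is missing from $T$. This happens at most $P$ times in a round. Every other failure supplies either a new way through a module or a new copy of a module. The danger is that $\approx$ confuses different places inside a copy, which would make the copy useless. The absence of ao-loops limits the number of such copies, so at most $Q$ of these other failures can ever be selected.

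Keeping only one failure per round is essential to the bound. If all were kept, $R$ would be multiplied by a polynomial factor in every round.

### 4.5. Time complexity

*Proof of Theorem 1.* Apply Theorem 2, and apply Theorem 4 with $\delta'=\delta/(2J)$ to each of the first $J$ epochs. With probability at least $1-\delta$, there are at most $J$ epochs, and each starts at most $I$ rounds, where $I$ is polynomial in $k$ and $\log(1/\delta)$. By Theorem 3, we then always have
$$|R|\le1+kI,\qquad |F|\le1+2kI|R|,$$
$$|C|\le(k+1)^2|R||F|,\qquad |T|\le|C|+4Pk(k+1)|R|.$$
Each bound uses only quantities that have already been bounded. Thus the numbers of passes, repairs, and counterexamples are polynomial.

A model has at most $(2k+1)|T||A|$ frame symbols, and each of its rules has length $O(k)$. Building a model or running Algorithm 2 logs polynomially many routes. The number and lengths of the probes are polynomial in $k$ and the size of the log. Hence the collision checks also take polynomially many actions and computation steps. ■

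*Proof of Corollary 1.* Run Algorithm 1 for $k=2,4,8,\dots$, with confidence parameter $\delta/k$. Double $k$ when the time bound of Theorem 1 is exceeded or a counterexample longer than $k$ arrives. With probability at least $1-\delta$, no run with $k\ge m$ exceeds its time bound. In that case $k\le2\max(m,\ell)$ at all times, where $\ell$ is the length of the longest counterexample so far.

To ensure termination even if the counterexamples keep growing, alternate computation steps with the Mealy-machine version of Angluin's algorithm (Shahbaz and Groz, 2009). That algorithm uses experiments and counterexamples and halts with a perfect flat model of any finite deterministic environment. Stop when either algorithm succeeds. The alternation preserves the polynomial bound. ■

## 5. Examples and limits

**Example 1.** (*Mazes*) The grid mazes of Itoh *et al.* (2015, Example 1) and their ring of buildings have no ao-loops, by their Theorems 5 and 6. They are retraceable, because a successful move is undone by the opposite move. Theorem 1 applies to them with any hierarchical description.

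**Example 2.** (*Tree of rooms*) Let $\mathcal M$ be a deterministic finite automaton over $\{0,1\}$. The states of the environment are the binary words of length at most $d$, starting from the empty word. Actions $0$ and $1$ append a bit and report "moved." Action *up* erases the last bit and reports it. Impossible moves report "blocked." Action *look* reports whether $\mathcal M$ accepts the current word.

**Theorem 5.** *The tree of rooms is admissible and has size $O(d|\mathcal M|)$. Moreover:*

*(a) A flat model that is correct on all action words of length $2d$ has at least $2^d$ states.*

*(b) An agent that receives no counterexamples needs $\Omega(2^d)$ actions to find a perfect model with probability $1/2$, even if $|\mathcal M|=O(d)$.*

*(c) If an agent achieves the bounds of Theorem 1 without experiments, seeing only the observations along its counterexamples, then RSA can be inverted in probabilistic polynomial time.*

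*Proof.* Represent a binary word by one symbol for each prefix, longest first. The symbol records the length of the prefix, its last bit, and the state of $\mathcal M$. This gives the size bound. The environment is retraceable, which excludes 1st-order ao-loops (Lemma A1(a)). The trace of a higher-order ao-loop would preserve length, so it would replace a fixed suffix $v$ by a fixed word $v'$ of the same length. If it is valid twice in succession, then $v=v'$, and it does not change the state.

For (a), the $d$ upward moves from a leaf spell out that leaf.

For (b), let $\mathcal M$ accept a single uniformly random word of length $d$. Fix the coins of an agent that takes at most $t$ actions. When all looks are negative, it inspects at most $t$ leaves and outputs a model that is perfect for at most one choice of the word. Its success probability is therefore at most $(t+1)/2^d$.

For (c), the action words $x\cdot\textit{look}$ with $|x|=d$ turn the agent into a polynomial-time learner for acyclic automata from equivalence queries alone. Such a learner yields a probably approximately correct (PAC) learner (Angluin, 1988). Kearns and Valiant (1994) proved that polynomial-time PAC learning of acyclic automata, with any efficiently evaluable hypotheses, allows RSA to be inverted. ■

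**Example 3.** (*Long corridor*) A corridor of $2^d$ cells is an admissible environment of size $O(d^2)$: store the position in binary and use rules such as $1^i0\to0^i1$. Each move reports "moved" or "blocked," and the agent starts in the middle. Compare this with a single cell in which both moves return to that cell and report "moved." This environment is also admissible. The two agree on all experiments shorter than $2^{d-1}$, yet one move to the right ends in $s_0$ in only one of them. Thus exact place recognition cannot be obtained from polynomially long experiments.

## 6. Conclusion

Retraceable environments without ao-loops can be learned at a cost polynomial in the size of their hierarchy and the horizon, although they may have exponentially many states. No prior knowledge of the topology is needed. The two kinds of loop condition play separate roles. The absence of merging paths bounds the number of detected errors in place recognition. The absence of higher-order loops bounds the effect of the undetected errors.

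We have not settled whether retraceability can be dropped, whether higher-order ao-loops can be allowed, or whether a similar theorem holds for stochastic transitions. Reducing the degree of the polynomial is also open.

## Appendix

### A1. Basic properties of the environment

The notions in this section refer to the hidden rule system and are used only in the analysis.

Let $N$ be the set of nonempty prefixes of $s_0$ and of right sides of rules. Let $D$ be the set of nonempty proper prefixes of left sides, and put $H=(D\cup\{\varepsilon\})\Gamma$. Each of $|N|$, $|D|+1$, $|\Gamma|$, and $|A|$ is at most $m\le k$. Hence $|H|\le k^2$.

A step that applies a rule with left side $u$ to the state $u\beta$ is *inside* a word $\gamma$ if $\gamma$ is a suffix of $\beta$. A path is inside $\gamma$ if all its steps are. It is then inside every suffix of $\gamma$.

**Lemma A1.** *Let $v$ be nonempty.*

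*(a) (Cancellation) If $s\to_q t$ and $s'\to_q t$, then $s=s'$.*

*(b) (Copying) If $v\gamma\to_q v'\gamma$ inside $\gamma$ and $v\gamma'$ is a state, then $v\gamma'\to_q v'\gamma'$ inside $\gamma'$.*

*(c) (Leaving) If a step from $v\gamma$ is not inside $\gamma$, then $v\in D$.*

*(d) (Entering) If a step to $v\gamma$ is not inside $\gamma$, then $v\in N$.*

*(e) Every state has at most $k$ symbols, and $|S|\le2^{k^2}$.*

*Proof.* For (a), undo $q$ from $t$. For (b), the same rules apply along both paths. In (c) and (d), the suffix left untouched by the rule is shorter than $\gamma$. Hence $v$ is a proper prefix of its left side or its right side, respectively.

For (e), let $\alpha$ be a route and $\gamma$ a proper suffix of $\mathrm{st}(\alpha)$. Define the *$\gamma$-entry* of $\alpha$ as its shortest prefix $u$ after which all steps are inside $\gamma$. We have $\mathrm{st}(u)=e\gamma$ with $e\in N$, by (d) if $u\ne\varepsilon$ and by the definition of $N$ otherwise.

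Suppose that two proper suffixes $\gamma$ and $\mu\gamma$, with $\mu\ne\varepsilon$, give the same $e$. Then $\alpha$ contains a path from $e\gamma$ to $e\mu\gamma$ inside $\gamma$. By (b), every word $e\mu^i\gamma$ is a state, contradicting finiteness. Thus $|\mathrm{st}(\alpha)|\le|N|\le k$, and $|S|\le(k+1)^k\le2^{k^2}$. ■

### A2. Proof of Theorem 2

Consider the situation after $j$ collisions. Call $\xi\in\{0,1\}^j$ *regular at* a state $s$ if the following two conditions hold:

- the first trace in (1) is valid from $s$;
- for each $i$, the trace in (1) that ends in $\tau_i$ is valid from $s$ exactly when $\xi_i=1$.

Let $\theta_j(s)$ be the fraction of strings that are not regular at $s$. In particular, $\theta_0=0$. Let $Z_j$ be the set drawn after $j$ collisions, and put $\eta=1/(2J)$.

If all traces in $Z_j$ are valid from $s$, then each sampled string is regular at $s$ exactly when it is regular at $s_0$. For a fixed $s$ with $\theta_j(s)>\theta_j(s_0)+\eta$, this has probability at most $e^{-\eta M}$. We have $J2^{k^2}e^{-\eta M}\le\delta/2$. Thus, with probability at least $1-\delta/2$, the following holds for all states $s$ and all $j<J$ that are reached:
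$$\text{all traces in }Z_j\text{ are valid from }s\ \Longrightarrow\ \theta_j(s)\le\theta_j(s_0)+\eta.\tag{A1}$$

Assume (A1), and suppose that collision $j+1$ occurs. Let $s^0,s^1$ be the states reached from $s_0$ by $g_{j+1}^0,g_{j+1}^1$. All traces in $Z_j$ are valid from both. By the choice of $\tau_{j+1}$, a string $(b,\xi)$ is regular at $s_0$ if and only if $\xi$ is regular at $s^b$. Therefore
$$\theta_{j+1}(s_0)=\tfrac12\bigl(\theta_j(s^0)+\theta_j(s^1)\bigr)\le\theta_j(s_0)+\eta.$$
After $J$ collisions, at least $2^{J-1}$ strings would be regular at $s_0$.

The first traces in (1) of different regular strings end in different states. Indeed, suppose that two of them end in the same state, and let $i$ be the least index at which the strings differ. The two traces share the suffix $\sigma_i g_{i-1}^{\xi_{i-1}}\cdots g_1^{\xi_1}$. By cancellation, they reach the same state just before this suffix. Regularity says that $\tau_i$ is both valid and invalid from that state, which is impossible.

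Thus $J$ collisions would give $|S|\ge2^{k^2+1}$, contrary to Lemma A1(e).

Finally, $|Z_j|\le1+M(j+1)$. Let $L_j$ be the length of the longest trace in $Z_j$, and let $K=O(kn)$ bound the length of a logged route plus that of a probe. Then $|g_i^\xi|\le K$ and $|\tau_i|\le K+L_{i-1}$. Hence $L_j\le(j+1)K+\max_{i<j}L_i$, and induction gives $L_j\le(j+1)^2K$. ■

### A3. Proof of Theorem 3

Suppose that no collision occurs. We show that the following invariant holds at iteration $i$ of Algorithm 2 if no repair has yet been made:

1. $p_{j-1}\approx\alpha_jx_j$ for $1\le j\le\nu$, and $[p_\nu]=t$;
2. no prefix of $x_j$, including $x_j$ itself, closes for $\alpha_j$;
3. $|\alpha_jx_j|\le i$.

It holds for $i=0$. Since candidates do not increase length, it implies $|p_\nu|\le i$, so a repair in Step 1 strictly shortens an address. It also implies that every $x_ja$ is open, so the refutations in Steps 2 and 3 are legitimate.

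Suppose that iteration $i$ makes no repair. By Lemma 1(b) and the absence of (D1), the routes
$$p_0a,\quad\alpha_1x_1a,\quad p_1a,\quad\dots,\quad p_\nu a,\quad\mathrm{ad}(t)a$$
all have the same last observation. Thus the model predicts this step correctly. Also, $p_{j-1}a\approx\alpha_jx_ja$ and $p_\nu a\approx\mathrm{ad}(t)a$. For $j<\nu$, the absence of (D2) gives $[p_ja]=[\alpha_{j+1}x_{j+1}a]\notin C$, so $x_ja$ does not close.

If $\nu\ge1$ and $\mathrm{ex}_{\alpha_\nu}(c)$ is defined, then it equals $t'=[p_{\nu-1}a]$. The model removes $\langle\alpha_\nu\rangle$ and puts this class in front, so the invariant is preserved.

Otherwise, the model replaces $t$ by $\mathrm{load}(\mathrm{ad}(t)a)$, which preserves item 1. If $\nu\ge1$, then $x_\nu a$ does not close, since Step (3a) did not apply. Each new frame $\langle\alpha\rangle$ has $[\alpha]\notin T$, so the empty word does not close for it. It also has $|\alpha|\le|\mathrm{ad}(t)a|\le i+1$. The invariant is again preserved.

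Since the model errs on $w$, some iteration must make a repair.

It remains to count the repairs. There are at most $2k|T|$ address changes, so at most $(2k+1)|T|$ addresses occur in a pass. Because $R$ is prefix-closed, every route in a frame symbol is a root followed by a suffix of some word $\mathrm{ad}(t)a$. There are therefore $O(k^3|R||T|)$ such routes. Each has at most $(2k+1)|R|$ candidates, and each candidate accounts for at most $|C|+1\le|T|+1$ repairs.

A failed route has length at most $k$. It thus has at least one and at most $k|R|$ candidates, each refuted by one or two open words. ■

### A4. Proof of Theorem 4

Fix an epoch and a moment at which the log has no collision. The first lemma says that few internal paths suffice to reach a place with a given appearance, whatever the surrounding context.

**Lemma A2.** *Let $e\in N$, and let $\rho$ be a trace with $|\rho|\le3kn$. Consider a family of paths $e\gamma_i\to_{f_i}v_i\gamma_i$, each inside its $\gamma_i$, such that $v_i\gamma_i$ satisfies $\rho$. Then one can choose at most $W$ of the traces $f_i$ so that every $e\gamma_i$ satisfies $f\rho$ for some chosen $f$.*

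*Proof.* Suppose first that, for some $i$, all paths $f_i\rho z$, $z\in Z$, from $e\gamma_i$ are inside $\gamma_i$. By copying, every $e\gamma_j$ satisfies $f_i\rho$, and one trace suffices.

Otherwise, choose for each $i$ a trace $z\in Z$ such that the path $\rho z$ from $v_i\gamma_i$ is not inside $\gamma_i$. Let $\sigma$ be the longest prefix of $\rho z$ that is inside $\gamma_i$. By Lemma A1(c), it ends in $d\gamma_i$ for some $d\in D$. Give $i$ the label $(\sigma,d)$. There are at most $|Z|(3kn+L)k=W$ labels.

Suppose that $i$ and $j$ have the same label. By copying,
$$e\gamma_j\to_{f_i}v_i\gamma_j\to_\sigma d\gamma_j.$$
We also have $v_j\gamma_j\to_\sigma d\gamma_j$, so cancellation gives $v_i=v_j$. Hence $e\gamma_j$ satisfies $f_i\rho$. It suffices to choose one trace for each label. ■

**Definition A1.** (*Folded route*) A logged route $r$ is *folded at* $e\in N$ if $\mathrm{st}(r)=e\gamma$ and there are logged routes $rf_1\approx rf_2$ of length at most $k$ such that both continuations are inside $\gamma$ and $\mathrm{st}(rf_1)\ne\mathrm{st}(rf_2)$.

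The next lemma is the only place where higher-order ao-loops matter.

**Lemma A3.** *For each $e\in N$, a set of pairwise inequivalent routes folded at $e$ has at most $kW^2$ members.*

*Proof.* We first associate a long periodic path with each member $r$ of the set.

Take $f_1,f_2$ as in Definition A1. Let $q$ be the trace obtained from $\mathrm{st}(rf_1)$ by undoing $f_1$ and then executing $f_2$. It is a nonempty concatenation of two pieces, and $|q|\le2k$. For any probe $\sigma$, the route $rf_1$ satisfies $q\sigma$ exactly when $rf_2$ satisfies $\sigma$, and hence exactly when $rf_1$ satisfies $\sigma$. By induction, whenever $q^i\sigma$ is a probe,
$$rf_1\text{ satisfies }q^i\sigma\iff rf_1\text{ satisfies }\sigma.\tag{A2}$$

Put $\rho=\overline{rf_1}$, so that $|\rho|\le k$. By (A2), $rf_1$ satisfies $q^j\rho$ for $0\le j\le n$. We therefore obtain a path
$$\mathrm{st}(rf_1)=y_0\to_q y_1\to_q\cdots\to_q y_n$$
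in which every $y_j$ satisfies $\rho$.

The states $y_j$ are distinct. Otherwise, cancellation gives $y_j=y_0$ for some $j\ge1$. Take the least such $j$. Then $j\ge2$, because $y_1=\mathrm{st}(rf_2)\ne y_0$. By cancellation and minimality, $y_0,\dots,y_{j-1}$ are distinct, so they form an ao-loop.

Next, we find a point on this path at which a module is entered. Let $\lambda_j$ be the longest proper suffix of $y_j$ such that the path $\rho$ from $y_j$ is inside $\lambda_j$. The empty suffix always qualifies. We claim that this path visits a state $h\lambda_j$ with $h\in H$. Let $Y\lambda_j$ be the suffix of $y_j$ that is one symbol longer. If it equals $y_j$, take $h=Y$. If not, then by maximality some step is not inside $Y\lambda_j$, and Lemma A1(c) applies to the first such step.

By cancellation, $y_j$ is determined by $\lambda_j$, $h$, and the position of this visit along $\rho$. If all $\lambda_j$ were suffixes of $y_0$, there would be at most $(k+1)k^2(k+1)<n+1$ possibilities. Hence some $\lambda_j$ is not a suffix of $y_0$.

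For this $j$, the path $q^j$ from $y_0$ has a last step that is not inside $\lambda_j$. By Lemma A1(d), that step ends in a state $s_r=e'\lambda_j$ with $e'\in N$. From $s_r$, the rest of $q^j$ followed by $\rho$ is a path inside $\lambda_j$ to a state that satisfies $\varepsilon$. Its trace consists of two blocks and has length at most $3kn$.

We now consider all members $r$ together. For each $e'\in N$, apply Lemma A2 to these paths, with $\varepsilon$ as the trace to be satisfied. This gives a set $\Pi$ of at most $kW$ traces such that every $s_r$ satisfies some $\pi\in\Pi$. Each $\pi$ consists of two blocks and has length at most $3kn$.

For a given $r$, the state $s_r$ is reached from $y_0$ by a prefix $q^iq'$ of $q^n$, where $q'$ is a prefix of $q$. Thus $rf_1$ satisfies the probe $q^iq'\pi$. By (A2), it satisfies $q'\pi$. The trace $q'$ leads from $y_0$ to $\mathrm{st}(rf)$ for a prefix $f$ of $f_1$ or $f_2$. Consequently, a path inside $\gamma$, whose trace is a piece, leads from $\mathrm{st}(r)=e\gamma$ to a state that satisfies $\pi$.

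For each $\pi\in\Pi$, apply Lemma A2 to these paths. We obtain at most $kW^2$ probes in total, each a piece followed by an element of $\Pi$, such that every $r$ satisfies one of them. Since there is no collision, inequivalent routes cannot satisfy the same probe. ■

We now classify a failure $(\alpha,X)$. Let $\gamma$ be a proper suffix of $\mathrm{st}(\alpha)$, and let $u$ be the $\gamma$-entry of $\alpha$. A *$\gamma$-route* is a prefix of some $\alpha x$, $x\in X$, that extends $u$ by a possibly empty path inside $\gamma$. Call $\gamma$ *marked* if the class of some $\gamma$-route is in $C$. The empty suffix is marked, because $[\varepsilon]\in C$. Let $\lambda$ be the longest marked proper suffix.

**Definition A2.** (*Boundary failure*) The failure is a *boundary failure* if some $\lambda$-route has a final state $h\lambda$ with $h\in H$ and has a class outside the set $T$ of that pass. All other failures are *informative*.

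**Lemma A4.** *A round contains at most $P$ boundary failures.*

*Proof.* For each class in $C$, fix a logged route $c$ in it of length at most $2k$. A boundary failure provides its $\lambda$-entry $u$, with $\mathrm{st}(u)=e\lambda$, and two $\lambda$-routes. One of them satisfies $\bar c$ for some $c$. The other, say $ug$, ends in $h\lambda$ and has $[ug]\notin T$.

Group the failures by $(e,h,c)$. There are at most $k^3|C|$ groups. Within a group, Lemma A2 with $\rho=\bar c$ gives at most $W$ probes such that each entry $u$ satisfies one of them.

Suppose that a group has more than $W$ failures. Then two of them, numbered 1 and 2 in order of occurrence, have $u_1\approx u_2$. Let $q$ be the trace of $g_1$ after $u_1$. The route $u_1$ satisfies the probe $q\,\overline{u_1g_1}$, so $u_2$ does too. By copying, $q$ leads from $\mathrm{st}(u_2)=e\lambda_2$ to $h\lambda_2=\mathrm{st}(u_2g_2)$. Hence $u_2g_2$ satisfies $\overline{u_1g_1}$, and $u_2g_2\approx u_1g_1$. But $[u_1g_1]$ was added to $T$ after the first failure, a contradiction. ■

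**Lemma A5.** *At most $Q$ informative failures are selected in an epoch.*

*Proof.* Call a pair $(e,d)\in N\times D$ *covered* if some factor of a word in $F$ leads from every state of the form $e\gamma'$ to $d\gamma'$. A covered pair remains covered throughout the epoch.

Consider an informative failure $(\alpha,X)$, and let $\gamma=Y\lambda$ be the suffix of $\mathrm{st}(\alpha)$ that is one symbol longer than $\lambda$. It is a proper suffix. Otherwise $\alpha$ itself, whose class is outside $T$, would make this a boundary failure. Thus $\gamma$ is unmarked. Write $\alpha=uy$, where $u$ is the $\gamma$-entry and $\mathrm{st}(u)=e\gamma$. Since $u$ is a $\gamma$-route,
$$[u]\notin C,\quad\text{and in particular }u\notin R.\tag{A3}$$

Suppose that the path $x\in X$ from $\mathrm{st}(\alpha)$ is not inside $\gamma$. Let $x'$ be its longest prefix that is. Then $\mathrm{st}(\alpha x')=d_x\gamma$ with $d_x\in D$. This is a $\lambda$-route with $d_xY\in H$, so $[\alpha x']\in T$.

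If some pair $(e,d_x)$ is not covered, selecting the failure covers it, by the factor $yx'$ and copying. At most $k^2$ selected failures are of this kind.

For any other informative failure, all pairs $(e,d_x)$ are covered. We claim that every root $r$ with $|r|\le|u|$ and with a state of the form $e\gamma'$ is then folded at $e$.

By (A3), $\beta=ry$ is a candidate for $\alpha$, so it has been refuted by words in $X$. Let $x$ be one of the words in its refutation. Suppose that $x$ is not inside $\gamma$. Copying gives $\mathrm{st}(\beta x')=d_x\gamma'$. Because $(e,d_x)$ is covered, this is also the state of a route $rf$ used to define $C$. Hence $[\beta x']\in C$, and $x'$ closes. This is impossible, since $x$ is open and $x'$ is a proper prefix of it.

All words in the refutation are therefore inside $\gamma$. Copying excludes (D1), and the fact that $\gamma$ is unmarked excludes (D2). So the refutation has the form (D3), with $\beta x_1\approx\beta x_2$ and $\alpha x_1\not\approx\alpha x_2$. The latter routes end in different states $v_1\gamma$ and $v_2\gamma$. By copying, the former end in the different states $v_1\gamma'$ and $v_2\gamma'$, along paths from $\mathrm{st}(r)$ inside $\gamma'$. Their lengths are at most $k$. This proves the claim.

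Label each selected failure of this second kind by $(e,|u|)$. There are at most $k^2$ labels. Let $u_1,\dots,u_j$ be the entries of the failures with a given label, in order of selection. Each becomes a root when its failure is selected, so they are pairwise inequivalent by (A3). The claim, applied to the last failure, shows that $u_1,\dots,u_{j-1}$ are folded at $e$. Lemma A3 gives $j\le kW^2+1$.

The total is at most $k^2+k^2(kW^2+1)=Q$. ■

*Proof of Theorem 4.* By Lemma A4, at least half of the $2P$ failures in a completed round are informative. Step 5 draws its choice after all of them have been fixed. Conditional on the entire past, it therefore selects an informative failure with probability at least $1/2$.

Put $I=\lceil4Q+8\ln(1/\delta')\rceil$. By Lemma A5, completing $I$ rounds requires that at most $Q\le I/4$ of the selections be informative. Comparison with $I$ independent fair coins and Hoeffding's inequality bound the probability of this event by $e^{-I/8}\le\delta'$. ■
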